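# A Tight Logarithmic Guarantee for the Point-wise Maximum Approach to Approximate Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far Bellman inequality lower bounds can be from the optimal cost in input-constrained linear-quadratic control with Gaussian uncertainty. Consider a Lyapunov stable plant with $n$ states, $m$ symmetric input constraints and effective horizon $T$, whose state weight and covariances are well conditioned. We show that one semidefinite program yields a point-wise maximum of $O(T)$ quadratics that is within a factor $O(\min\{n,\log mT\})$ of the optimal cost, and we construct a policy with the same guarantee. Without process noise the factor is the square root of this quantity. Both rates are tight. The logarithmic gap persists for point-wise maxima of $\exp(n/\mathrm{polylog}\,n)$ convex quadratics, even when the Bellman inequality is imposed exactly. Finally, without the Lyapunov stability and conditioning assumptions, we show that the bound overstates the benefit of control by a worst-case factor of $(1+o(1))\sqrt n$.

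## I. Introduction

Actuator limits turn the linear-quadratic regulator into a stochastic optimal control problem for which dynamic programming (DP) is practical only in low dimension. Designers therefore use heuristic policies and judge them against a computable lower bound on the optimal cost. If the two numbers differ widely, the designer cannot tell whether the policy or the bound is at fault, unless the bound comes with its own guarantee.

The Linear Programming (LP) approach to Approximate DP (ADP) obtains lower bounds from functions that satisfy the Bellman inequality [2], [3]. For input-constrained linear systems, Wang and Boyd [4] reduced the search for a quadratic bound to a semidefinite program (SDP), and observed that the result is often close to the cost of standard policies. Iterating the inequality tightens the bound [5], [6]. The error estimates in [3], [5], [7] are stated in terms of the distance from the unknown value function to the span of the basis functions. They do not give an approximation ratio that can be read from the problem data.

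Several bounds can be combined by a point-wise maximum [5], [8]. Beuchat, Warrington and Lygeros [1] optimize this maximum directly, and certify gaps of 1.5% and 11% on two marginally stable plants with isotropic weights and Gaussian initial states. Two questions remain: how large can the gap be on such plants, and does a moderate number of additional pieces remove it? Three neighboring results bear on them.

Nemirovski, Roos and Terlaky [9] proved a logarithmic ratio for the SDP relaxation of static quadratic maximization over $m$ ellipsoids. Their rounding scales a solution down, which in a dynamic minimization problem can multiply the cost by the horizon. Ramponi et al. [10] showed that bounded inputs can keep a Lyapunov stable plant mean-square bounded, without comparing the cost with the optimum. Gaubert, McEneaney and Qu [11] bounded the number of quadratics with a common Hessian needed to approximate a function to high accuracy. To our knowledge, none of the questions above has been answered.

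The contributions of this paper are:

- We prove a multiplicative guarantee for the point-wise maximum bound that is logarithmic in the problem size and uniform in the input matrix and input weight (Theorem 3.4). The main tool is a construction that slows down any linear controller.
- We show that the guarantee is tight, and that nearly exponentially many pieces do not improve it (Theorem 4.1).
- For general plants we find the worst-case ratio between the certified and the true benefit of control, including its leading constant (Theorem 3.5).

Section II formulates the bounds. Section III gives the guarantees, and Section IV the matching examples.

*Notation:* $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, operator and Frobenius norms. The letter $C$ denotes universal constants that may change from line to line.

## II. Dynamic Programming (DP) Formulation

### A. Stochastic Optimal Control Formulation and Assumptions

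The state $x_t\in\mathbb R^n$ evolves as
$$x_{t+1}=Ax_t+Bu_t+\xi_t ,$$
where $x_0\sim\nu=\mathcal N(0,\Sigma_0)$ and $\xi_t\sim\mathcal N(0,W)$ are independent. The stage cost is $l(x,u)=x^\top Qx+u^\top Ru$ with $Q,R\succeq0$. The input set is
$$\mathcal U=\{u : u^\top S_iu\le1,\ i=1,\dots,m\},\qquad S_i\succeq 0,\quad \textstyle\sum_iS_i\succ0 .$$
This covers centered boxes, balls and symmetric polytopes.

An input process is *causal* if $u_t$ is a function of $x_0,\xi_0,\dots,\xi_{t-1}$, all of which can be recovered from the observed states. It is *admissible* if also $u_t\in\mathcal U$ almost surely. Its cost is $\mathbb E\sum_{t\ge0}\gamma^tl(x_t,u_t)$. We write $V^*$ for the optimal value function, $\mathrm{OPT}=\int V^*d\nu$, and $V^0$ for the cost of the zero input.

Throughout, $\gamma\in[1/2,1)$ and the spectral radius of $\sqrt\gamma A$ is less than one. The *effective horizon* $T$ is the power of two with $1/(1-\gamma)\le T<2/(1-\gamma)$. It satisfies $\gamma^{3T}\ge2^{-12}$. The main guarantee uses one further assumption.

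**Assumption 2.1.** $Q\succ0$, and in coordinates where $Q=I$ there are $a,\chi\ge1$ and $\sigma_0,\sigma_1\ge0$ such that
$$\sup_{t\ge0}\|A^t\|\le a,\qquad \sigma_0^2I\preceq\Sigma_0\preceq\chi\sigma_0^2I,\qquad\sigma_1^2I\preceq W\preceq\chi\sigma_1^2I .$$

A finite $a$ exists exactly when $A$ is Lyapunov stable. Either covariance may vanish, and nothing is required of $B$ or $R$. We use these coordinates whenever the assumption is in force.

### B. Point-wise Maximum Lower Bounds

A *certificate with $J$ pieces* is a maximum $V=\max_{j\le J}q_j$ of convex quadratics that satisfies the Bellman inequality
$$V(x)\le l(x,u)+\gamma\,\mathbb E\,V(Ax+Bu+\xi)\qquad\forall x\in\mathbb R^n,\ u\in\mathcal U. \tag{1}$$
Iterating (1) along an admissible input gives $V\le V^*$.

The algorithms of [1] enforce a sufficient condition for (1). We call a certificate *convexified* if one piece is zero and every piece satisfies, for all $x$ and all unconstrained $u$,
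$$q_j(x)\le l(x,u)-\sum_i\lambda_{ji}(1-u^\top S_iu)+\gamma\sum_{j'}\beta_{jj'}\,\mathbb E\,q_{j'}(Ax+Bu+\xi), \tag{2}$$
for some $\lambda,\beta\ge0$ with $\sum_{j'}\beta_{jj'}\le1$.

A simple case is a *chain* $q_0,\dots,q_H$ with $q_H=0$ and $\beta_{t,t+1}=1$. Let $L_H(\nu)$ be the supremum of $\int q_0\,d\nu$ over chains. This is an SDP, a finite-horizon form of the iterated bound of [5]. We set
$$L=L_{3T}(\nu),\qquad L_\infty(x)=\sup_HL_H(\delta_x).$$

### C. Second Moment Formulation

Consider the relaxation
$$\min_{u\text{ causal}}\ \mathbb E\sum_{t<H}\gamma^tl(x_t,u_t)\quad\text{s.t.}\quad\mathbb E\,u_t^\top S_iu_t\le1\quad\forall i,\ t<H. \tag{3}$$
The next lemma collects standard duality facts; compare [6].

**Lemma 2.2.** Let $x_0$ be Gaussian or deterministic.

(a) For any causal square-integrable input there is a linear feedback $u_t=K_tx_t$ under which the second moment matrix of $(x_t,u_t)$ is no larger, in the semidefinite order, at every $t$.

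(b) $L_H$ is attained and equals the value of (3), which is attained by a linear feedback.

(c) $L_\infty(x)$ is the supremum of $V(x)$ over all convexified certificates.

*Proof:* See Appendix A. ∎

Comparing these bounds with the optimal cost poses three difficulties.

- (D1) A solution of (3) leaves no margin in the constraints. Halving its input leaves half of every disturbance uncontrolled, which can multiply the cost by order $T$.
- (D2) Its inputs are Gaussian, hence unbounded.
- (D3) A certificate that satisfies only (1) is not governed by second moments.

Section III addresses (D1) and (D2), and Section IV addresses (D3).

## III. Guarantees for Approximate Dynamic Programming (ADP)

### A. Proposed Approach for Difficulty (D1)

As in disturbance feedback design [12], a *response* is a sequence of matrices $(\Phi_t,\Psi_t)$ with $\Phi_0=I$ and $\Phi_{t+1}=A\Phi_t+B\Psi_t$. It describes the state $\Phi_tx$ and input $\Psi_tx$ that follow a disturbance $x$.

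We create a margin by making a response about $d$ times longer and $d$ times weaker. Time cannot simply be rescaled, because $A$ keeps moving the state. Instead we average delayed copies of the response, with a separate range of delays for each time scale.

**Lemma 3.1.** Suppose $\sup_t\|A^t\|\le a$. For every response $(\Phi_t,\Psi_t)_{t<2T}$ and integer $d\ge1$ there is a response $(\Phi'_t,\Psi'_t)_{t\ge0}$ such that, for every matrix $M$ with compatible dimensions,
$$\sum_{t\ge0}\gamma^t\|\Phi'_t\|_F^2\le Ca^8d\sum_{t<2T}\|\Phi_t\|_F^2, \tag{4}$$
$$\sup_t\|M\Psi'_t\|_F\le\frac{4a^2}d\max_{t<2T}\|M\Psi_t\|_F,\qquad\sum_{t\ge0}\|M\Psi'_t\|_F^2\le\frac{Ca^4}d\sum_{t<2T}\|M\Psi_t\|_F^2. \tag{5}$$

*Proof:* See Appendix B. ∎

**Lemma 3.2.** Under Assumption 2.1, for every $s\ge1$ there is a linear feedback with $\mathbb E\,u_t^\top S_iu_t\le1/s$ for all $i,t$, and with cost at most $Ca^{12}\chi^2sL$. If $W=0$, its cost is at most $Ca^{12}\chi^2\sqrt s\,L$.

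*Proof:* Take a linear feedback that solves (3) with $H=3T$. Let $(\Phi^r,\Psi^r)$ be its response to a disturbance entering the state at time $r$. Thus $r=0$ corresponds to $x_0$, and $r\ge1$ to $\xi_{r-1}$. For $r\le T$ define
$$c(\Phi^r,\Psi^r)=\sum_{t<2T}\big(\|\Phi^r_t\|_F^2+\|R^{1/2}\Psi^r_t\|_F^2\big).$$
Independence and the lower bounds on the covariances give
$$\sigma_0^2\,c(\Phi^0,\Psi^0)+\sigma_1^2\sum_{r=1}^Tc(\Phi^r,\Psi^r)\le2^{12}L .$$
They also give $\sigma_0^2\|S_i^{1/2}\Psi^0_t\|_F^2\le1$. Summing the constraints of (3) over time gives
$$\sigma_1^2\sum_{r=1}^T\sum_{t<2T}\|S_i^{1/2}\Psi_t^r\|_F^2\le3T .$$

Let $(\Phi^{\rm av},\Psi^{\rm av})$ be the average of the responses $r=1,\dots,T$. It is again a response, and by convexity
$$T\sigma_1^2\,c(\Phi^{\rm av},\Psi^{\rm av})\le2^{12}L,\qquad\sigma_1^2\sum_{t<2T}\|S_i^{1/2}\Psi^{\rm av}_t\|_F^2\le3 .$$
Apply Lemma 3.1 to $(\Phi^0,\Psi^0)$ with $d=d_0$, and to the average with $d=d_1$. Use the first new response for $x_0$ and the second for every $\xi_t$. By (5),
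$$\mathbb E\,u_t^\top S_iu_t\le16\chi a^4/d_0^2+C\chi a^4/d_1 .$$
This is at most $1/s$ for some $d_0\le Ca^2\sqrt{\chi s}$ and $d_1\le Ca^4\chi s$.

By (4), and (5) with $M=R^{1/2}$, the cost is at most
$$Ca^8\chi\big[d_0\sigma_0^2\,c(\Phi^0,\Psi^0)+d_1T\sigma_1^2\,c(\Phi^{\rm av},\Psi^{\rm av})\big]\le Ca^8\chi(d_0+d_1)L .$$
The term with $d_1$ is absent when $W=0$. Lemma 2.2(a) converts this policy into a linear feedback. ∎

### B. Proposed Approach for Difficulty (D2)

One way to enforce the constraint is to discard inputs that violate it. To avoid any dependence on the horizon, we also use a filter that discards *disturbances*. It is related to the reference governor [13] and to the blending of linear responses in [14]. Its analysis by comparison with a Gaussian follows an idea from online discrepancy theory [15].

Fix a linear feedback $K_t$ and put $F_t=A+BK_t$. Let $\Sigma_t$ be the second moment matrix of its closed-loop state. Define $|y|_t=(y^\top\Sigma_t^\dagger y)^{1/2}$ on the range of $\Sigma_t$, and $|y|_t=\infty$ elsewhere. For $b>0$ and $\kappa=\sqrt n+b$, the *governor* is
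$$\theta_t=\mathbf 1\{|F_tz_t+\xi_t|_{t+1}\le\kappa\ \text{ and }\ |F_tz_t-\xi_t|_{t+1}\le\kappa\},\qquad z_{t+1}=F_tz_t+\varphi_t\theta_t\xi_t. \tag{6}$$
Here $\varphi_t\in\{0,1\}$ indicates whether $\xi_t$ is offered to the governor. It may depend on the past and on $\xi_t$, but must be an even function of $\xi_t$. For a deterministic initial state we set $z_0=x_0$. A Gaussian initial state is treated as a disturbance $\xi_{-1}=x_0$, with $z_{-1}=0$.

**Lemma 3.3.** Suppose that the linear feedback satisfies $\mathbb E\,u_t^\top S_iu_t\le1/s$ for all $i,t$. Then $K_tz_t\in\kappa s^{-1/2}\,\mathcal U$ almost surely, and
$$\mathbb P(\theta_t=0)\le2e^{-b^2/2},\qquad\mathbb E\big[(1-\theta_t)\xi_t\xi_t^\top\big]\preceq\sqrt6\,e^{-b^2/4}\,\mathbb E\,\xi_t\xi_t^\top .$$

*Proof:* See Appendix C. ∎

### C. Approximation Ratio of the Point-wise Maximum Bound

**Theorem 3.4.** Let Assumption 2.1 hold and put $\Lambda=\min\{n,\log(2mT)\}$. There is an admissible policy $\pi$, constructed from a solution of (3), such that
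$$L\ \le\ \mathrm{OPT}\ \le\ \mathrm{cost}(\pi)\ \le\ C\,a^{13}\chi^2\,\Lambda\,L .$$
If $W=0$, then $\Lambda$ can be replaced by $\sqrt\Lambda$.

*Proof:* The first two inequalities are immediate. We give one policy for each term in $\Lambda$.

*The logarithmic term.* Use Lemma 3.2 with $s=4\log(2ma^8T^4)\le Ca\log(2mT)$. The controller simulates this linear loop, driven by the observed disturbances. Call its state $y_t$, its input $v_t$ and its cost $c_{\rm lin}$. The plant receives $u_t=v_t$ if $v_t\in\mathcal U$, and $u_t=0$ otherwise.

A centered Gaussian vector $g$ with $\mathbb E|g|^2\le1/s$ satisfies $\mathbb E\,e^{s|g|^2/4}\le e^{1/2}$. This follows by diagonalizing and using $(1-y)^{-1/2}\le e^y$ on $[0,1/2]$. Hence
$$\mathbb P(v_t\notin\mathcal U)\le2me^{-s/4}=a^{-8}T^{-4}.$$
Since $\mathbb E|g|^4\le3(\mathbb E|g|^2)^2$, the Cauchy–Schwarz inequality gives
$$\mathbb E|B(u_t-v_t)|^2\le\sqrt3\,a^{-4}T^{-2}\,\mathbb E|Bv_t|^2 .$$
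The dynamics give $\mathbb E|Bv_t|^2\le2\mathbb E|y_{t+1}|^2+2a^2\mathbb E|y_t|^2$, so $\sum_t\gamma^t\mathbb E|Bv_t|^2\le6a^2c_{\rm lin}$.

Now $x_t-y_t=\sum_{r<t}A^{t-1-r}B(u_r-v_r)$. Young's convolution inequality and $\sum_t\gamma^{t/2}\le2T$ yield
$$\sum_t\gamma^t\mathbb E|x_t-y_t|^2\le4a^2T^2\sum_t\gamma^t\mathbb E|B(u_t-v_t)|^2\le Cc_{\rm lin}.$$
Discarding inputs does not increase the input cost. The total cost is therefore at most $Cc_{\rm lin}$, as required.

*The dimension term.* For $j=0,1,\dots$ put
$$b_j=4\sqrt{j+1},\qquad\kappa_j=\sqrt n+b_j,\qquad s_j=4^{j+1}\kappa_j^2\le 34\,n\,(j+1)4^{j+1}.$$
Run a governor with parameter $b_j$ for the feedback $K^j$ that Lemma 3.2 gives for $s_j$. Offer each disturbance to level $0$, then to level $1$ if it is rejected, and so on. That is, $\varphi^j_t=\prod_{i<j}(1-\theta^i_t)$, which is even in $\xi_t$. By Lemma 3.3, almost surely some level accepts.

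Apply $u_t=\sum_jK^j_tz^j_t$. Then $x_t=\sum_jz_t^j$. The $j$th input lies in $2^{-j-1}\mathcal U$, so $u_t\in\mathcal U$.

The accepted disturbances $\varphi^j_t\theta^j_t\xi_t$ are odd in $\xi_t$, so they are martingale differences. At each time at most one is nonzero, so the levels are uncorrelated. By Lemma 3.3 applied to level $j-1$, those accepted at level $j$ have covariance at most $\sqrt6e^{-4j}$ times that of $\xi_t$. The cost is thus at most
$$\sum_j\sqrt6\,e^{-4j}\,Ca^{12}\chi^2s_jL\le Ca^{12}\chi^2nL .$$
When $W=0$, both arguments apply with $\sqrt s$ in place of $s$ in the cost estimate. ∎

### D. A Guarantee Without Assumption 2.1

In general the ratio $\mathrm{OPT}/L$ is unbounded (Section IV-C). We can still compare the true benefit of control, $V^0-V^*$, with the benefit that the bound leaves possible, $V^0-L_\infty$.

**Theorem 3.5.** For every problem of Section II-A, whether or not Assumption 2.1 holds, and every $x\in\mathbb R^n$,
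$$V^0(x)-V^*(x)\ \le\ V^0(x)-L_\infty(x)\ \le\ \rho_n\big(V^0(x)-V^*(x)\big),$$
where
$$\rho_n=\frac{\sqrt n+2\sqrt{\log 5n}}{1-1/(2n)}=(1+o(1))\sqrt n .$$
No constant smaller than $\sqrt n$ is valid in place of $\rho_n$.

*Proof:* See Appendix C for the inequalities, and Section IV-B for the last claim. ∎

### E. Discussion and Extensions

The certificate in Theorem 3.4 has $3T+1$ pieces and needs no tuning of state relevance weights. The algorithms of [1] only add pieces, so they inherit the guarantee when initialized with this chain. The ratio stays bounded as $\gamma\to1$, because $\Lambda\le n$.

The constants are not optimized. The theorem fixes the worst-case order of growth, and does not predict the small gaps seen on typical examples. Also, $\pi$ uses memory and is not the greedy policy of the certificate.

## IV. Worst-Case Examples

### A. Many Pieces Do Not Close the Gap

Let $k\ge2$ be a power of two and put $p=2^k$. Let $D\in\{\pm1\}^{p\times k}$ have all sign vectors as its rows. Then $D^\top D=pI$ and $\|Dv\|_\infty=\|v\|_1$, and $\Pi=DD^\top/p$ is an orthogonal projector. One *block* has state $x\in\mathbb R^k$, input $u\in[-1,1]^p$, and
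$$x^+=x+\eta\,D^\top u/p+\xi,\qquad l(x,u)=|x|^2+4k^3|(I-\Pi)u|^2,\qquad\eta=\sqrt k/8 .$$
The input penalty confines the displacement, approximately, to an $\ell_1$ ball.

The plant consists of $N$ decoupled blocks, with $\gamma=1-1/k$. Thus $n=Nk$, $m=N2^k$ and $T=k$. We consider two cases, both with $a=\chi=1$:

- the *noisy case*, $W=I$ and $x_0=0$, for which we put $\rho=k$;
- the *noise-free case*, $W=0$ and $\Sigma_0=kI$, for which we put $\rho=\sqrt k$.

**Theorem 4.1.** In both cases the following hold.

(a) $L\le C\,\mathrm{OPT}/\rho$. In the noisy case also $L_\infty(0)\le C\,\mathrm{OPT}/\rho$.

(b) If $\log(J+1)\le N/k^6$, every certificate with $J$ pieces satisfies $\int V\,d\nu\le C\,\mathrm{OPT}/\rho$.

Taking $N=1$ gives $k=n$, so the term $n$ in Theorem 3.4 is sharp. Taking $N=2^k$ makes $k$, $\log n$ and $\log(2mT)$ comparable. The logarithmic term is then sharp, even for the exact inequality (1) with $J+1\le\exp(n/(\log_2n)^7)$.

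The proof compares distributions with equal second moments. The next lemma, which addresses (D3), says that the choice among the pieces reveals too little to separate them. It is an information bound on selection bias in the spirit of [16].

**Lemma 4.2.** Let $V=\max_{j\le J}q_j$ be a maximum of convex quadratics on $\mathbb R^{Nk}$, with $\log J\le N/k^6$ and $0\le V(x)\le k|x|^2+Nk^3$. Let $Y$ have $N$ independent, finitely supported blocks of squared norm at most $17k$. Let $G\sim\mathcal N(0,\sigma^2I)$ be independent of $Y$, with $0<\sigma^2\le k$. Then $X=Y+G$ satisfies
$$\mathbb E\,V(X)\le\max_j\mathbb E\,q_j(X)+CNk .$$

*Proof:* See Appendix D. ∎

*Proof of Theorem 4.1:*

*The optimal cost is at least $Nk^3/100$.* Fix an admissible policy and one block, and suppose that this block costs at most $k^3$. For $t\le k$ we have $\gamma^t\ge1/4$, so $\mathbb E|(I-\Pi)u_t|^2\le1$. Since
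$$\|D^\top u/p\|_1=\|\Pi u\|_\infty\le1+|(I-\Pi)u| ,$$
each input displaces the state by at most $2\eta$ in expected $\ell_1$ norm.

For $k/2\le t\le k$, the uncontrolled state has centered Gaussian entries of variance at least $k/2$. Hence
$$\mathbb E\|x_t\|_1\ge k^{3/2}/\sqrt\pi-2\eta k\ge0.3\,k^{3/2},\qquad\text{so}\qquad\mathbb E|x_t|^2\ge0.09\,k^2 .$$
Summing over these times shows that the block costs at least $k^3/100$.

*Preparation.* Adding the zero piece preserves (1). We may therefore assume $0\le V\le V^0\le k|x|^2+Nk^3$. Below, $e$ is uniform on $\{\pm e_1,\dots,\pm e_k\}$, independently for each block. The input $u=-De$ is feasible, incurs no input cost, and displaces the block by $-\eta e$.

*Noisy case.* Let $\mu$ be the law with blocks $re$, where $r=(k+\eta^2)/(2\eta)$. Note that $r^2\le17k$. Under the input above, the next state has a law $\mu^+$ with blocks $(r-\eta)e+\xi$. Both laws are centered. They have the same covariance, because $r^2/k=(r-\eta)^2/k+1$. Therefore
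$$\Gamma:=\max_j\int q_j\,d\mu=\max_j\int q_j\,d\mu^+\ \ge 0 .$$

For a convexified certificate, integrating (2) gives $\Gamma\le17Nk+\gamma\Gamma$. By convexity $V(0)\le\Gamma\le17Nk^2$, which proves (a).

For (b), integrate (1) and apply Lemma 4.2 to $\mu^+$:
$$\Gamma\le\int V\,d\mu\le17Nk+\gamma\int V\,d\mu^+\le CNk+\gamma\Gamma .$$
Thus $\Gamma\le CNk^2$, and $V(0)\le\int V\,d\mu^+\le\Gamma+CNk\le CNk^2$.

*Noise-free case.* Let $\mu$ have blocks $ke$, so that $\mu$ and $\nu$ have the same mean and covariance. Multiples of $-De$ steer such a block straight to zero in $\lceil k/\eta\rceil\le9\sqrt k$ steps. Hence every quadratic $q\le V^*$ satisfies
$$\int q\,d\nu=\int q\,d\mu\le\int V^*d\mu\le9Nk^{5/2}.$$
This proves (a). Lemma 4.2 with $Y=0$ and $\sigma^2=k$ proves (b). ∎

### B. Sharpness of Theorem 3.5

Take $A=Q=W=I$, $B=\beta I$, $R=0$ and $x_0=0$. Let $S_i=h_ih_i^\top$ for unit vectors $h_i$, dense enough that $\mathcal U$ lies in the ball of radius $1+\varepsilon$. Write $y_t\sim\mathcal N(0,tI)$ for the uncontrolled state. Relative to the zero input, a causal input saves
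$$-\frac{2\beta\gamma}{1-\gamma}\sum_t\gamma^t\,\mathbb E\,y_t^\top u_t\ -\ \beta^2\sum_t\gamma^t\,\mathbb E\Big|\sum_{r<t}u_r\Big|^2 .$$
Admissible inputs have $-\mathbb E\,y_t^\top u_t\le(1+\varepsilon)\sqrt{nt}$. The input $u_t=-y_t/\sqrt t$, with $u_0=0$, is feasible for (3) and achieves $n\sqrt t$. Letting $\beta\to0$ and then $\varepsilon\to0$ shows that no constant below $\sqrt n$ is valid. ∎

### C. Dependence on the Stability Constant

Consider $x_1^+=\xi_1$ and $x_2^+=a(x_1+u)+\xi_2$, with $a\ge1$, $|u|\le1$, $Q=W=I$, $R=0$ and zero initial state. The input $u=-x_1$ is feasible for (3), so $L\le2/(1-\gamma)$. On the other hand,
$$\mathrm{OPT}\ge a^2\gamma^2\,\mathbb E(|\xi_1|-1)_+^2/(1-\gamma).$$
A polynomial dependence on $a$ in Theorem 3.4 is therefore unavoidable.

## V. Conclusion

For Lyapunov stable plants with well-conditioned state weight and covariances, we have determined the worst-case order of the gap of the point-wise maximum bound. It is logarithmic in the problem size with process noise, and the square root of a logarithm without. One SDP attains this order, and nearly exponentially many convex quadratic pieces cannot improve it.

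Several questions remain. The logarithm in our examples comes from the number of constraints, so we have not shown that the term $\log T$ is necessary. We also do not know the best exponents of $a$ and $\chi$, or whether a greedy policy enjoys a comparable guarantee.

## Appendix A. Properties of the Second Moment Formulation

*Proof of Lemma 2.2:* (a) Let $M_t$ and $\Sigma_t$ be the second moments of $(x_t,u_t)$ and $x_t$ under the given input. Put $K_t=\mathbb E[u_tx_t^\top]\Sigma_t^\dagger$, and use primes for the moments under this feedback. The residual $u_t-K_tx_t$ is orthogonal to $x_t$. So if $\Sigma_t'\preceq\Sigma_t$, then
$$M_t'\preceq\begin{bmatrix}I\\K_t\end{bmatrix}\Sigma_t\begin{bmatrix}I\\K_t\end{bmatrix}^\top\preceq M_t .$$
Since $\Sigma_{t+1}=[A\ B]M_t[A\ B]^\top+W$, the claim follows by induction.

(b) Summing (2) along a feasible input shows that $L_H$ is at most the value of (3). Problem (3) has a continuous convex objective and a closed, bounded, convex feasible set in a Hilbert space. Its minimum is therefore attained, and by (a) it is attained by a linear feedback.

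The zero input is strictly feasible. Hence there are multipliers $\gamma^t\lambda_{ti}\ge0$ for which the infimum of the Lagrangian equals the value of (3) [17, Sec. 8.6]. Minimizing the Lagrangian is an unconstrained linear-quadratic problem. Its cost-to-go functions are convex quadratics that form a chain, and $\mathbb E\,q_0(x_0)$ equals that infimum.

(c) Chains are convexified certificates, which gives one inequality. Conversely, take a convexified certificate and an optimal input for (3) started at $x$. By (2), $m_t=\max_j\mathbb E\,q_j(x_t)\ge0$ satisfies $m_t\le\mathbb E\,l(x_t,u_t)+\gamma m_{t+1}$. Hence $V(x)\le L_H(\delta_x)+\gamma^Hm_H$.

The inputs have uniformly bounded second moments and $\sqrt\gamma A$ is stable. So $\gamma^t\,\mathbb E(1+|x_t|^2)$ decays geometrically, uniformly over such inputs, and $\gamma^Hm_H\to0$. ∎

## Appendix B. Slowing Down a Response

*Proof of Lemma 3.1:* Write $T=2^h$, $e_t=\|\Phi_t\|_F$ and $E=\sum_{t<2T}e_t^2$. Note that $E\ge e_0^2=n$. For $j=0,\dots,h$, choose $\tau_j\in[2^j,2^{j+1})$ to minimize $e_t$ on that range. Then $\sum_j2^je_{\tau_j}^2\le E$.

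For nonnegative numbers $(f_t)_{t<2T}$, put $m_j(f)=2^{-j}\sum_{t<2^{j+1}}f_t$. We use Hardy's inequality in the form
$$\sum_j2^jm_j(f)^2\le C\sum_tf_t^2. \tag{7}$$
To see it, apply Cauchy–Schwarz to get $2^jm_j(f)^2\le C2^{-j/2}\sum_{t<2^{j+1}}(t+1)^{1/2}f_t^2$, and sum over $j$.

**One phase.** Phase $j$ lasts $\ell_j=3d2^j$ steps. For a delay $r\in\{0,\dots,d2^j-1\}$, consider the maneuver that waits $r$ steps, follows the given response for $\tau_j$ steps, and then applies zero input. Its input map is $\Psi_{t-r}A^r$ for $r\le t<r+\tau_j$, and zero otherwise. Its state map in the three periods is
$$A^t,\qquad\Phi_{t-r}A^r,\qquad A^{t-r-\tau_j}\Phi_{\tau_j}A^r .$$
Let $(\bar\Phi_{j,t},\bar\Psi_{j,t})$ be the average of these maneuvers over $r$. For every $Z\in\mathbb R^{n\times n}$ with $\|Z\|\le2a$, the triangle inequality gives
$$\|\bar\Phi_{j,t}Z\|_F\le a\|Z\|_F+\frac{2a^2}{d}m_j(e)+2a^3e_{\tau_j}, \tag{8}$$
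$$\|M\bar\Psi_{j,t}Z\|_F\le\frac{2a^2}d\,m_j(f),\qquad\text{where } f_t=\|M\Psi_t\|_F. \tag{9}$$

All maneuvers finish before time $\ell_j$. So the end map $X_j=\bar\Phi_{j,\ell_j}$ satisfies $\|X_j\|_F\le a^2e_{\tau_j}$. Let $\mathcal Y_j$ be the span of its right singular vectors with singular value above $1/2$. Then
$$k_j:=\dim\mathcal Y_j\le4a^4e_{\tau_j}^2,\qquad|X_jy|\le|y|/2\quad\text{for }y\perp\mathcal Y_j .$$

**Assigning directions to phases.** Running all phases on all states could amplify some directions repeatedly. We therefore leave a direction uncontrolled until every remaining phase is certain to contract it.

Phase $j$ starts at time $t_j=\sum_{i<j}\ell_i$. Put $X_{j,i}=X_{j-1}\cdots X_i$ and $X_{i,i}=I$. For $0\le i\le h$ define the subspace
$$\mathcal V_i=\{x:\ X_{j,i'}A^{t_{i'}}x\perp\mathcal Y_j\ \text{ whenever }i\le i'\le j\le h\}.$$
Set $\mathcal V_{-1}=\{0\}$ and $\mathcal V_{h+1}=\mathbb R^n$. These subspaces increase with $i$.

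For $0\le i\le h+1$, let $P_i$ be the orthogonal projector onto $\mathcal V_i\cap\mathcal V_{i-1}^\perp$, and let $c_i$ be the codimension of $\mathcal V_{i-1}$. Then $\operatorname{rank}P_i\le c_i$ and $c_0=n$. Counting linear conditions gives $c_{i+1}\le\sum_{j\ge i}(j-i+1)k_j$. Hence
$$\sum_{i=0}^{h+1}2^ic_i\le n+8\sum_j2^jk_j\le33a^4E. \tag{10}$$

The new response applies no input to the component $P_ix$ before time $t_i$, and then runs phases $i,\dots,h$ on it. At time $t_j$, the components with $i\le j$ have the state map
$$Z_j=\sum_{i\le j}X_{j,i}A^{t_i}P_i .$$
By the definition of $\mathcal V_i$, we have $\|X_{j,i}A^{t_i}P_i\|\le a2^{i-j}$ for $i\le j\le h+1$. The projectors are mutually orthogonal, so
$$\|Z_j\|\le2a,\qquad\|Z_j\|_F^2\le a^2\sum_{i\le j}4^{i-j}c_i .$$
Together with (10), this gives
$$\sum_{j=0}^{h+1}2^j\|Z_j\|_F^2\le66a^6E. \tag{11}$$

**Estimates.** For $t_j\le t<t_{j+1}$ the new response is
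$$\Phi'_t=\bar\Phi_{j,t-t_j}Z_j+A^t\sum_{i>j}P_i,\qquad\Psi'_t=\bar\Psi_{j,t-t_j}Z_j .$$
For $t\ge t_{h+1}$ it is $\Phi'_t=A^{t-t_{h+1}}Z_{h+1}$ and $\Psi'_t=0$.

The uncontrolled term in $\Phi'_t$ has squared Frobenius norm at most $a^2c_{j+1}$. By (8),
$$\sum_t\gamma^t\|\Phi'_t\|_F^2\le Cd\sum_{j=0}^h2^j\Big(a^2\|Z_j\|_F^2+a^4m_j(e)^2+a^6e_{\tau_j}^2+a^2c_{j+1}\Big)+a^22^h\|Z_{h+1}\|_F^2 .$$
By (7), (10) and (11), this is at most $Ca^8dE$, which is (4).

The first bound in (5) follows from (9) and $m_j(f)\le2\max_tf_t$. For the second, (9) and (7) give
$$\sum_t\|M\Psi_t'\|_F^2\le\sum_j3d2^j\,\frac{4a^4}{d^2}\,m_j(f)^2\le\frac{Ca^4}d\sum_tf_t^2 .\qquad ∎$$

## Appendix C. Properties of the Governor

*Proof of Lemma 3.3:* Since $\Sigma_{t+1}\succeq F_t\Sigma_tF_t^\top$, we have $|F_ty|_{t+1}\le|y|_t$. By (6) and induction, $|z_t|_t\le\kappa$ at all times. Therefore
$$z_t^\top K_t^\top S_iK_tz_t\le\kappa^2\operatorname{tr}(S_iK_t\Sigma_tK_t^\top)\le\kappa^2/s .$$

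Let $\bar x_t$ be the state of the linear loop. We claim that $\mathbb Ef(z_t)\le\mathbb Ef(\bar x_t)$ for every nonnegative convex $f$. Condition on the past and put $y=F_tz_t$. The factor $\varphi_t\theta_t$ is even in $\xi_t$, and $f(y)\le\frac12[f(y+\xi_t)+f(y-\xi_t)]$. So the conditional expectation of $f(z_{t+1})$ is at most $\mathbb E_\xi f(F_tz_t+\xi)$. This is a convex function of $z_t$, and the claim follows by induction. The same step shows that
$$\mathbb Ef(F_tz_t\pm\xi_t)\le\mathbb Ef(\bar x_{t+1}).$$

The covariance of $\bar x_{t+1}$ is at most $\Sigma_{t+1}$. Hence $|\bar x_{t+1}|_{t+1}$ is a 1-Lipschitz function of a standard Gaussian vector, with mean at most $\sqrt n$. Any such function $\psi$ satisfies $\mathbb E\,e^{b(\psi-\mathbb E\psi)}\le e^{b^2/2}$ [18, Thm. 5.5]. Taking $f=\exp(b|\cdot|_{t+1})$ and applying Markov's inequality gives $\mathbb P(\theta_t=0)\le2e^{-b^2/2}$.

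Finally, for any vector $v$, Cauchy–Schwarz gives
$$\mathbb E[(1-\theta_t)(v^\top\xi_t)^2]\le\sqrt{3\,\mathbb P(\theta_t=0)}\ \mathbb E(v^\top\xi_t)^2 .\qquad ∎$$

*Proof of Theorem 3.5:* The first inequality holds because $L_\infty\le V^*$. For the second, fix $x$ and $H$, and let $K_t$ solve (3) from $x$. Until the last step, costs are truncated at $H$, and *saving* means the reduction relative to the zero input, whose cost is $V^0_H(x)$.

Let $\Delta_t$ be the cost-to-go matrix of the zero input at time $t$, minus that of the feedback $K$. The feedback saves
$$V_H^0(x)-L_H(\delta_x)=x^\top\Delta_0x+\sum_{t<H}\gamma^{t+1}\operatorname{tr}(\Delta_{t+1}W).$$

We claim that $x^\top\Delta_0x\ge0$ and $W^{1/2}\Delta_{t+1}W^{1/2}\succeq0$. Split $W^{\dagger/2}\xi_t$ into independent components along eigenvectors of the latter matrix. The input is a sum of orthogonal responses, one to $x$ and one to each component. Deleting one response preserves the constraints of (3) and removes its term from the saving. By optimality, no term is negative.

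Now run the governor with $\varphi_t=1$ and $b=2\sqrt{\log5n}$. By Lemma 3.3,
$$\Omega_t:=\mathbb E[\theta_t\xi_t\xi_t^\top]\succeq\Big(1-\frac1{2n}\Big)W .$$
Under the input $K_tz_t$, the plant state is $z_t$ plus the uncontrolled response to the rejected disturbances $(1-\theta_t)\xi_t$. Accepted and rejected disturbances are uncorrelated martingale differences. This input therefore saves
$$x^\top\Delta_0x+\sum_{t<H}\gamma^{t+1}\operatorname{tr}(\Delta_{t+1}\Omega_t)\ \ge\ \Big(1-\frac1{2n}\Big)\big(V_H^0(x)-L_H(\delta_x)\big).$$

The input $K_tz_t/\kappa$ is admissible. The cost is convex in the input, so this input retains at least a fraction $1/\kappa$ of the saving. Extend it by zero after time $H$. As in Appendix A, the cost incurred after $H$ tends to zero as $H\to\infty$. Since $L_H(\delta_x)$ increases to $L_\infty(x)$, the result follows. ∎

## Appendix D. Selecting Among Many Pieces

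Write $\mathrm{KL}$ for relative entropy. We use two transportation inequalities.

- Marton [19]: if $P$ is a product of $N$ finitely supported laws, then any $P'$ can be coupled with $P$ so that the expected number of differing factors is at most $\sqrt{N\,\mathrm{KL}(P'\|P)/2}$.
- Talagrand [20]: if $P=\mathcal N(0,\sigma^2I)$, then any $P'$ can be coupled with $P$ at mean squared distance at most $2\sigma^2\,\mathrm{KL}(P'\|P)$.

*Proof of Lemma 4.2:* Let $j^*$ be the first index that attains $V(X)$, and put $p_j=\mathbb P(j^*=j)$. Given $j^*=j$, the law of $(Y,G)$ has relative entropy $\log(1/p_j)$ with respect to its unconditional law. By the chain rule, this bounds both the relative entropy of $Y$ and the average relative entropy of $G$ given $Y$.

Given $j^*$, couple $Y$ to a variable $Y'$ by Marton's inequality. Given $j^*$ and $Y$, couple $G$ to a variable $G'$ by Talagrand's inequality, conditionally independently of $Y'$. Then $G'$ has the law of $G$ whatever the values of $(j^*,Y,Y')$. Thus $X'=Y'+G'$ has the law of $X$ and is independent of $j^*$.

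Since $\sum_jp_j\log(1/p_j)\le\log J$, Jensen's inequality gives
$$\mathbb E|X-X'|^2\le Ck\sqrt{N\log J}+4\sigma^2\log J\le CN/k^2 .$$

The vector $g=\nabla q_{j^*}(X)$ is a subgradient of $V$ at $X$. For every $v$, the bounds on $V$ give
$$g^\top v\le V(X+v)\le2k|X|^2+2k|v|^2+Nk^3 .$$
Taking $v=g/(4k)$ yields $|g|^2\le16k^2|X|^2+8Nk^4$. As $\mathbb E|X|^2\le CNk^2$, we obtain $\mathbb E|g|^2\le CNk^4$.

By convexity of $q_{j^*}$ and Cauchy–Schwarz,
$$\mathbb E\,V(X)\le\mathbb E\,q_{j^*}(X')+\mathbb E\,g^\top(X-X')\le\max_j\mathbb E\,q_j(X)+CNk .\qquad ∎$$
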